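\documentclass[3p,12pt,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}
\title{Dimension-Free Monte Carlo Simulation of the Joint Left Tail of Positive Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Issaid, Alouini, and Tempone gave an importance sampling estimator for the left tail of one positive quadratic form in $N$ Gaussian variables. Their bound on its relative error is asymptotic in the threshold and exponential in $N$. We treat the joint left tail of any number $k$ of positive semi-definite forms, whose matrices need not commute. We construct an unbiased estimator whose relative variance is at most $1$ for every dimension, mean, covariance matrix, family of forms, and choice of thresholds. After a convex minimization in $k$ variables, one run needs a number of Gaussian vectors and evaluations of the forms that is polynomial in $k$ and independent of all other data. By contrast, there are instances on which every Gaussian change of measure has a relative second moment of at least $(N/16k)^{k/2}$. Both real and complex vectors are covered.
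\end{abstract}
\end{frontmatter}

\section{Introduction}
Many test statistics are quadratic forms in a Gaussian vector, and so is the signal-to-noise ratio of a maximum ratio combining (MRC) receiver under Rician fading \cite{AGMA}. Often several forms must be small at the same time. For instance, a system that selects the best of $k$ antennas or antenna groups is in outage when $k$ dependent forms all fall below a threshold.

For one form, Imhof \cite{Imhof} and Rice \cite{Rice} computed the distribution by Fourier inversion. Ben Issaid, Alouini, and Tempone \cite{BAT,BAT2} addressed very small probabilities by importance sampling (IS). They diagonalized the form, shifted and scaled the Gaussian variables, and proved that the relative error stays bounded as the threshold tends to zero. Their bound on the limiting relative second moment is $(\pi e/2)^N$ in the real central case, and they pointed out this growth in $N$ as a limitation.

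Ben Rached \textit{et al.} \cite{BHRT} designed changes of measure for the left tail of long i.i.d.\ sums, and Dey \textit{et al.} \cite{DJA} sampled saddlepoint integrals for sums of i.i.d.\ vectors. Botev \cite{Botev} used exponential tilting for Gaussian vectors under linear constraints. The closest work on several forms is by Ghazal \textit{et al.} \cite{GBA}, who studied generalized selection combining under correlated Rician fading. They proved bounded relative error as the threshold vanishes with all other data fixed. Wang \textit{et al.} \cite{WKT} considered Gaussian rare events with a smooth boundary at a unique dominating point. Their error bound is non-asymptotic, holds on an event of high probability, and grows polynomially with the dimension. Since our event is convex, volume algorithms \cite{CV,KV} are also relevant, but their step counts grow polynomially in $N$.

In this work, we give an unbiased estimator $T$ of the joint left tail probability $P$ of $k$ arbitrary positive semi-definite forms such that
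\[
\E[T^2]\le 2P^2
\]
for all values of the data. One run takes $O(k^{29})$ steps, each using one Gaussian vector and one evaluation of the forms. A variant that draws a single Gaussian vector satisfies $\E[T^2]\le (Ck)^{6k}P^2$ with an absolute constant $C$. For $k=1$, either statement replaces the exponential asymptotic bound of \cite{BAT} by an absolute constant valid at every threshold. For general families of $k\ge2$ forms, we know of no earlier guarantee that is independent of both $N$ and $P$. The exponent $29$ has not been optimized, and our results are theoretical.

We write $P$ through the value of a tilted log-concave density near its mean. This idea comes from the work of Barvinok and Hartigan \cite{BH} and Barvinok and Rudelson \cite{BR} on volumes of polyhedra. We also use Neal's annealed IS \cite{Neal} and the preconditioned Crank--Nicolson (pCN) proposal \cite{CRSW}. Isoperimetry was applied to pCN in \cite{ALPW}, and its transfer under a bounded density ratio was studied in \cite{Milman,BaM}. The new step deals with the fact that the conditional law of the Gaussian vector can sit in a layer that gets thinner as $N$ grows. We anneal only to a thickened version of this law, and then reach the event by an explicit map whose weight is close to $1$ in every dimension.

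Section~\ref{s2} reformulates the problem and gives a lower bound on $P$. Section~\ref{s3} recalls annealed IS and the mixing results that we need. Section~\ref{s4} defines the estimator and proves the main result. Two examples are discussed in Section~\ref{s5}.

\section{Problem Setting}\label{s2}
Let $X$ be a Gaussian vector in $\R^N$ with mean $\mu$ and covariance matrix $\Sigma_X$, and let $\Sigma_1,\dots,\Sigma_k$ be positive semi-definite matrices. The quantity of interest is
\begin{equation}\label{P}
P=\PP\left(X^T\Sigma_jX\le\gamma_j,\ j=1,\dots,k\right),
\end{equation}
which we assume to be positive. Below, $Z$ is a standard Gaussian vector with probability density function (PDF) $\phi$, $|\cdot|$ is the Euclidean norm, and $\one=(1,\dots,1)^T$. Inequalities between vectors are coordinatewise, and $\pi(F)=\int F\,d\pi$. The letter $C$ denotes absolute constants that may change from line to line.

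Writing $X=\mu+\Sigma_X^{1/2}Z$, we get $P=\PP(q(Z)\le0)$, where
\[
q_j(z)=z^TA_jz+2d_j^Tz+q_j(0),\qquad A_j\succeq0 .
\]
Only this representation is used, so linear constraints are allowed too. We discard any constant $q_j$. Then $\PP(q_j(Z)=0)=0$ for each $j$, and hence
\begin{equation}\label{slater}
\PP(q(Z)\le-\delta_0\one)>0\quad\text{for some }\delta_0>0 .
\end{equation}

For $t\in(0,\infty)^k$, let $\mathsf C_t=(I+2\sum_jt_jA_j)^{-1}$ and $\mathsf m_t=-2\mathsf C_t\sum_jt_jd_j$, and put
\[
\Phi(t)=\E\,e^{-t\cdot q(Z)}=(\det\mathsf C_t)^{1/2}\exp\left(\tfrac12\mathsf m_t^T\mathsf C_t^{-1}\mathsf m_t-t\cdot q(0)\right).
\]
The tilted PDF $\phi\,e^{-t\cdot q}/\Phi(t)$ is Gaussian with mean $\mathsf m_t$ and covariance $\mathsf C_t$. In its standard coordinates, the rescaled forms are
\[
U_j(x)=t_jq_j(\mathsf m_t+\mathsf C_t^{1/2}x)=\tfrac12x^TB_jx+b_j^Tx+U_j(0).
\]
Here $B_j\succeq0$ and $\sum_jB_j=I-\mathsf C_t\preceq I$. Write $B_\theta=\sum_j\theta_jB_j$ and $b_\theta=\sum_j\theta_jb_j$. Since $B_j^2\preceq B_j$, we have
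\begin{equation}\label{B}
\sum_j|B_jv|^2\le\sum_jv^TB_jv\le|v|^2,\qquad \|B_\theta\|_{\rm op}\le|\theta|_\infty .
\end{equation}

Let $S$ consist of $k$ independent standard exponential variables, independent of $Z$. Put $Y=U(Z)+S$ and $V=\Cov(Y)$, so that
\[
V=I+\left(\tfrac12\tr(B_iB_j)+b_i\cdot b_j\right)_{i,j}.
\]
The PDF of $Y$ is
\begin{equation}\label{f}
f(y)=\E\left[e^{\one\cdot(U(Z)-y)}\ind_{(U(Z)\le y)}\right]
=\frac{e^{-\one\cdot y}}{\Phi(t)}\,\PP\left(t_jq_j(Z)\le y_j,\ j=1,\dots,k\right).
\end{equation}
In particular, $P=\Phi(t)f(0)$. From now on, we fix any $t$ such that
\begin{equation}\label{center}
(\E Y)^TV^{-1}(\E Y)\le 18^{-2}.
\end{equation}

\begin{remark}\label{setup}
Such a $t$ exists. By (\ref{slater}), the function $\Psi(t)=\log\Phi(t)-\sum_j\log t_j$ is at least a constant plus $\sum_j(\delta_0t_j-\log t_j)$, so it attains its minimum. Moreover,
\[
\Psi\big((t_j(1+\theta_j))_j\big)-\Psi(t)=\log\E\,e^{-\theta\cdot Y}.
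\]
Thus $\Psi$ is convex, and the left side of (\ref{center}) is its squared Newton decrement, which vanishes at the minimum. The third cumulant of $\theta\cdot Y$ is $\tr B_\theta^3+3b_\theta^TB_\theta b_\theta+2\sum_j\theta_j^3$. Its absolute value is at most $3(\theta^TV\theta)^{3/2}$, so $\frac94\Psi$ is self-concordant. The damped Newton method \cite{NN} started at $t^0$ therefore reaches (\ref{center}) in $O(1+\Psi(t^0)-\min\Psi)$ iterations, each costing $O(kN^3+k^2N^2+k^3)$ operations. Like the diagonalization in \cite{BAT}, this computation is done once and is not counted in the cost of a run.
\end{remark}

We use the following known facts, where $\|W\|_\psi=\inf\{\lambda>0:\E e^{|W|/\lambda}\le2\}$ is the usual Orlicz norm.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Prekopa}. If $Y$ has a log-concave PDF $f$ on $\R^k$, then $\E[\log\sup f-\log f(Y)]\le k$ \cite{BoM}.
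\item[(F2)] Let $W$ be a polynomial of degree at most two in a standard Gaussian vector, with values in a Hilbert space. Then $(\E|W|^p)^{1/p}\le(p-1)(\E|W|^2)^{1/2}$ for $p\ge2$ \cite[Ch.~5]{Janson}. Hence $\|W\|_\psi\le C(\E|W|^2)^{1/2}$. The case $p=4$ and H\"older's inequality give $(\E|W|^2)^{1/2}\le9\,\E|W|$.
\item[(F3)] A smooth real function $W$ of a standard Gaussian vector has variance at most $\E|\nabla W|^2$. A $\lambda$-Lipschitz function differs from its median by more than $\lambda y$ with probability at most $2e^{-y^2/2}$ \cite{Ledoux}.
\end{itemize}
Our lower bound on $P$ compares $f(0)$ with the other values of $f$.

\begin{proposition}\label{lower}
The PDF $f$ is log-concave, and there is $u\in\R^k$ with $u^TVu\le(36k)^2$ such that
\begin{equation}\label{tangent}
P/\Phi(t)=f(0)\ge e^{-u\cdot y}f(y)\qquad\text{for all }y\in\R^k.
\end{equation}
\end{proposition}
\begin{proof}
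The set $\{(z,y):t_jq_j(z)\le y_j\text{ for all }j\}$ is convex, so $f$ is log-concave by (\ref{f}) and (F1). By (\ref{slater}), $f$ is positive near $0$. Thus $\log f$ has a supergradient $u$ at $0$, which gives (\ref{tangent}).

It follows that $u\cdot Y\ge\log f(Y)-\log\sup f$, so (F1) yields $\E(u\cdot Y)_-\le k$. Let $\sigma^2=u^TVu$. By (\ref{center}), $|u\cdot\E Y|\le\sigma/18$. Each $S_j$ is distributed as half the sum of two squared independent standard Gaussians, so (F2) applies to $u\cdot Y$. We obtain
\[
\sigma\le9\,\E|u\cdot Y|=9\left(2\E(u\cdot Y)_-+u\cdot\E Y\right)\le18k+\sigma/2.\qedhere
\]
\end{proof}

\section{Review of Annealed IS}\label{s3}
An unbiased estimator $T$ of $P$ has bounded relative error if $\E[T^2]/P^2$ remains bounded as the event becomes rare. If this ratio is at most $2$, Chebyshev's inequality shows that the mean of $\lceil20/\varepsilon^2\rceil$ independent runs is within $\varepsilon P$ of $P$ with probability at least $95\%$.

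Annealed IS \cite{Neal} starts from a probability measure $\nu$ and a function $0<g\le1$. Let $\zeta_i=\nu(g^i)$ and $\nu_i=g^i\nu/\zeta_i$. Draw $w_0$ from $\nu$, and obtain $w_i$ from $w_{i-1}$ by a Markov kernel that preserves $\nu_i$. With $W_i=\prod_{l<i}g(w_l)$, induction on $i\ge1$ gives
\begin{equation}\label{ais}
\E[W_iF(w_{i-1})]=\E[W_iF(w_i)]=\zeta_i\,\nu_i(F)\qquad\text{for all }F\ge0 .
\end{equation}
This identity holds however slowly the kernels mix. Mixing matters only for the variance, and we control it with two published theorems.

Say that a probability measure $\pi$ on $\R^d$ has \emph{spread} at most $\sigma$ if $\pi(|F-\pi(F)|)\le\sigma$ for every $1$-Lipschitz $F$. For a kernel $K$ reversible with respect to $\pi$, put
\[
\cD_K(F)=\iint|F(w)-F(w')|\,\pi(dw)K(w,dw').
\]
\begin{itemize}
\item[(F4)] (E.~Milman \cite[Thm.~1.5]{Milman}.) If $\pi$ has a log-concave PDF and spread at most $\sigma$, its Cheeger constant is at least $1/(C\sigma)$. In integrated form, Borel sets $A_1,A_2$ at distance at least $\delta$ satisfy
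\[
\min\{\pi(A_1),\pi(A_2)\}\le C(\sigma/\delta)\,\pi\left((A_1\cup A_2)^c\right).
\]
\item[(F5)] (Lov\'asz and Simonovits \cite[Sec.~1]{LS}.) Let $K$ be lazy and reversible with respect to an atomless $\pi$, and let $0<\rho<1/2$ and $\varphi>0$. Suppose that $\int_AK(w,A^c)\pi(dw)\ge\varphi(\pi(A)-\rho)$ whenever $\rho<\pi(A)\le1/2$. Then every probability measure $\pi'\le\lambda\pi$ satisfies
\[
d_{\rm TV}(\pi'K^m,\pi)\le\lambda\big(\rho+e^{-m\varphi^2/2}\big).
\]
\end{itemize}
They are linked by the classical overlap argument of \cite{LS}, which we need in the following form.

\begin{lemma}\label{overlap}
Let $\pi$ have a log-concave PDF and spread at most $\sigma$, let $K$ be reversible with respect to $\pi$, and let $0<\delta\le\sigma$. Suppose that $d_{\rm TV}(K(w,\cdot),K(w',\cdot))\le1/2$ for all $w,w'$ in a set $\Omega$ with $|w-w'|\le\delta$. Then, for $0\le F\le1$,
\[
\pi(|F-\pi(F)|)\le C(\sigma/\delta)\left(\cD_K(F)+\pi(\Omega^c)\right).
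\]
\end{lemma}
\begin{proof}
By integration over the level sets of $F$, it suffices to treat $F=\ind_A$. The sets
\[
A_1=\{w\in A\cap\Omega:K(w,A^c)<1/4\},\qquad A_2=\{w\in A^c\cap\Omega:K(w,A)<1/4\}
\]
are at distance at least $\delta$. The complement $A_3$ of their union has $\pi(A_3)\le4\cD_K(\ind_A)+\pi(\Omega^c)$. The left side of the claim is at most $2\min\{\pi(A_1),\pi(A_2)\}+2\pi(A_3)$, so (F4) finishes the proof.
\end{proof}

\section{Proposed IS Scheme}\label{s4}
\subsection{Real Valued Case}
The parameters depend only on $k$ and on a constant $c\ge3$. With $\ell=\log(ek)$, they are
\begin{gather*}
a=c^2k^{5/2}\ell,\qquad \beta=c^2k^{5/2}a,\qquad r=\frac{ck}{\beta},\qquad \eta=ar=\frac1{ck^{3/2}},\qquad R=ck\ell,\\
h_1=\frac1{c\beta R\sqrt k},\qquad h_2=\frac1{20c^2k^3},\qquad n=\lceil c\beta\sqrt k\,\rceil,\qquad m_*=\left\lceil\frac{cR^4}{h_1^2h_2^2}\right\rceil .
\end{gather*}
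Let $J(x)$ be the $k\times N$ Jacobian matrix of $U$, with rows $(B_jx+b_j)^T$. Define
\[
\Lambda(x)=J(x)J(x)^T+a^2I,\qquad M=\E\Lambda(Z)=\left(\tr(B_iB_j)+b_i\cdot b_j\right)_{i,j}+a^2I .
\]
Then $V\preceq M\preceq a^2V$ and $M\succeq a^2I$. On $\R^k$ we use the dual norms $\|y\|=(y^TM^{-1}y)^{1/2}$ and $\|\theta\|_*=(\theta^TM\theta)^{1/2}$.

\paragraph{Annealing}
The state is $w=(x,s)\in\R^N\times[0,\infty)^k$, and $\nu$ is the law of $(Z,S)$. For $\tau\ge0$, let
\[
D(x,s)=\|U(x)+s-\eta\one\|,\qquad\zeta(\tau)=\nu(e^{-\tau D}),\qquad\pi_\tau=e^{-\tau D}\nu/\zeta(\tau).
\]
Consider two Metropolis moves. In each, $\xi$ is a fresh standard Gaussian vector and $\tilde D$ is the value of $D$ at the proposed state.
\begin{itemize}
\item $K^{(1)}$ keeps $s$, proposes $\tilde x=\sqrt{1-h_1^2}\,x+h_1\xi$, and accepts with probability $\min\{1,e^{-\tau(\tilde D-D)}\}$.
\item $K^{(2)}$ keeps $x$, proposes $\tilde s=(|s_j+h_2\xi_j|)_j$, and accepts with probability $\min\{1,e^{-\one\cdot(\tilde s-s)-\tau(\tilde D-D)}\}$.
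\end{itemize}
The first proposal is reversible for $\phi$ and the second is symmetric. So both moves, and the lazy kernel $K_\tau=\frac12\mathrm{Id}+\frac14K^{(1)}+\frac14K^{(2)}$, are reversible for $\pi_\tau$. We run annealed IS with $g=e^{-\beta D/n}$, so that $\nu_i=\pi_{i\beta/n}$. For $i=1,\dots,n$, the state $w_i$ is obtained from $w_{i-1}$ by $m$ steps of $K_{i\beta/n}$.

\paragraph{Mapping to the event}
For a state $(x,s)$, put
\begin{equation}\label{map}
\theta=-\Lambda(x)^{-1}\left(U(x)+s-\eta\one\right),\qquad x'=x+J(x)^T\theta=(I+B_\theta)x+b_\theta,
\end{equation}
and define the weight
\begin{equation}\label{H}
H(x,s)=\ind_{(\|\theta\|_*\le r,\ U(x')\le0)}\,\frac{\det M}{\det\Lambda(x)}\,\det(I+B_\theta)\,\frac{\phi(x')}{\phi(x)}\,e^{\one\cdot(U(x')+s)}\,e^{\beta(D(x,s)-\|\theta\|_*)} .
\end{equation}
Let $I_\beta=\int e^{-\beta\|y\|}dy=k!\,\mathrm{v}_k\beta^{-k}\sqrt{\det M}$, where $\mathrm v_k$ is the volume of the unit ball of $\R^k$. Let $\kappa=\PP(\one\cdot S\le ck)$, so that $\kappa\ge1-1/c$. One run returns
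\begin{equation}\label{T}
T=\frac{\Phi(t)}{\kappa I_\beta}\,W_n\,H(w_n).
\end{equation}
If $m=0$, then $w_n=w_0$ and $W_n=e^{-\beta D(w_0)}$, and $T$ is an ordinary IS estimator based on one draw of $(Z,S)$. We can now state the main result.

\begin{proposition}\label{main}
There is an absolute constant $c$ such that the following holds for all $N$, $k$, $\mu$, $\Sigma_X$, $\Sigma_1,\dots,\Sigma_k\succeq0$, and $\gamma_1,\dots,\gamma_k$ with $P>0$.
\begin{itemize}
\item[(i)] For every $m\ge0$, we have $T\ge0$ and $\E[T]=P$.
\item[(ii)] For $m=m_*$, we have $\E[T^2]\le2P^2$, and a run takes $nm_*\le Ck^{29}$ Metropolis steps.
\item[(iii)] For $m=0$, we have $\E[T^2]\le(Ck)^{6k}P^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Throughout, $c$ is large, and $o(1)$ denotes a quantity that tends to zero as $c\to\infty$, uniformly in $k$, $N$, and all other data. The constants $C$ do not depend on $c$ until $c$ is fixed at the end. Let $L=1/\zeta(\beta)$, so that
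\begin{equation}\label{dom}
\pi_\tau\le L\nu\qquad\text{for }0\le\tau\le\beta .
\end{equation}

\medskip\noindent\textit{Step 1: Unbiasedness.}
Let $v=J(x)^T\theta$. By (\ref{map}), $J(x)v=-(U(x)+s-\eta\one)-a^2\theta$. Since $U$ is quadratic,
\begin{equation}\label{exact}
U(x')+s=\eta\one-a^2\theta+\tfrac12\left(v^TB_jv\right)_j .
\end{equation}
This identity holds for all $s\in\R^k$. If $\|\theta\|_*\le r$, then $a^2|\theta|_\infty\le a\|\theta\|_*\le\eta$. In that case $I+B_\theta$ is positive definite by (\ref{B}), so $H\ge0$. Also, the right side of (\ref{exact}) is then non-negative, so the indicator in (\ref{H}) forces $s\ge0$.

We may therefore integrate over all $s\in\R^k$ when computing $\nu(e^{-\beta D}H)$. For fixed $x$, substitute $\theta$ for $s$, with $ds=\det\Lambda(x)\,d\theta$. Then, for fixed $\theta$, substitute $x'$ for $x$, with $dx'=\det(I+B_\theta)\,dx$. Both substitutions are affine bijections, and they give
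\begin{equation}\label{mean}
\nu(e^{-\beta D}H)=\det M\int_{\|\theta\|_*\le r}e^{-\beta\|\theta\|_*}d\theta\int_{U(x')\le0}e^{\one\cdot U(x')}\phi(x')\,dx'=\kappa I_\beta f(0).
\end{equation}
The last equality uses polar coordinates, $\beta r=ck$, and (\ref{f}). By (\ref{ais}), the left side is $\E[W_nH(w_n)]$. This proves (i).

\medskip\noindent\textit{Step 2: The normalizing constant.}
We show that
\begin{equation}\label{norm}
\nu(D)\le2\sqrt k,\qquad\zeta(\beta)\le(1+o(1))\,I_\beta f(0),\qquad L\le(e^5\beta)^k .
\end{equation}
Since $M\succeq V$, (\ref{center}) gives $\E\|Y\|^2\le k+18^{-2}$. Together with $\|\eta\one\|\le\eta\sqrt k/a$, this proves the first bound.

The vector $u$ of Proposition~\ref{lower} satisfies $|u|\le36k$, $\|u\|_*\le36ka$, and $|u\cdot\E Y|\le2k$. By (\ref{tangent}),
\[
\zeta(\beta)=\int f(\eta\one+y)e^{-\beta\|y\|}dy\le f(0)\,e^{\eta\one\cdot u}\left(1-\|u\|_*/\beta\right)^{-k}I_\beta .
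\]
Here $\eta\one\cdot u\le36/c$ and $k\|u\|_*/\beta\le36/c^2$, which proves the second bound.

For the third, we rescale $y$ and use the log-concavity of $f$:
\begin{align*}
\beta^k\zeta(\beta)&=\int f(\eta\one+y/\beta)e^{-\|y\|}dy\ge\int f(\eta\one)^{1-1/\beta}f(\eta\one+y)^{1/\beta}e^{-\|y\|}dy\\
&=\E\left[\left(f(\eta\one)/f(Y)\right)^{1-1/\beta}e^{-\|Y-\eta\one\|}\right].
\end{align*}
By (\ref{f}), $f(\eta\one)\ge e^{-k\eta}f(0)$, and by (\ref{tangent}), $f(Y)\le f(0)e^{u\cdot Y}$. Jensen's inequality now gives $\beta^k\zeta(\beta)\ge\exp(-k\eta-2k-2\sqrt k)\ge e^{-5k}$. This proves (\ref{norm}). In particular,
\begin{equation}\label{logL}
\log L\le Ck\ell\log c=o(1)\,R .
\end{equation}

\medskip\noindent\textit{Step 3: The final weight.}
We find a function $\bar H\ge1$ such that
\begin{equation}\label{Hbar}
H\le\bar H,\qquad\pi_\beta(\bar H^4)\le1+o(1).
\end{equation}
Define
\[
E(x)=M^{-1/2}\Lambda(x)M^{-1/2}-I,\qquad\Delta(x)=\log\det(I+E(x)),
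\]
and $Q_j(x)=x^TB_jx-\tr B_j+b_j\cdot x$. Suppose that $\|\theta\|_*\le r$. The factors of (\ref{H}) satisfy
\begin{align*}
\det(I+B_\theta)\,\phi(x')/\phi(x)&\le e^{\tr B_\theta-x\cdot v-|v|^2/2}=e^{-\theta\cdot Q(x)-|v|^2/2},\\
\one\cdot(U(x')+s)&\le2k\eta+|v|^2/2,\\
D(x,s)-\|\theta\|_*&=\|\Lambda(x)\theta\|-\|\theta\|_*\le r\|E(x)\|_F,
\end{align*}
where the second line follows from (\ref{exact}) and (\ref{B}), and $\|\cdot\|_F$ is the Frobenius norm. The terms $|v|^2/2$ cancel, so we can take
\[
\bar H=e^{2k\eta+\Xi(x)},\qquad\Xi=r\|Q\|+ck\|E\|_F+|\Delta| .
\]
We estimate the three terms of $\Xi$ under the standard Gaussian law.

First, $Q(Z)$ is centered with covariance $(2\tr(B_iB_j)+b_i\cdot b_j)_{i,j}\preceq2M$. Thus $\E\|Q(Z)\|^2\le2k$.

Second, $E(Z)$ is centered. Let $p_i(x)=\tilde B_ix+\tilde b_i$ be the rows of $M^{-1/2}J(x)$, where $\tilde B_i=\sum_l(M^{-1/2})_{il}B_l$. From (\ref{B}) and $M\succeq a^2I$, we get $\sum_i|\tilde B_iz|^2\le|z|^2/a^2$ for every $z$. Since $\nabla E_{ij}=\tilde B_ip_j+\tilde B_jp_i$, (F3) gives
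\[
\E\|E(Z)\|_F^2\le4\sum_{i,j}\E|\tilde B_ip_j(Z)|^2\le\frac4{a^2}\tr\left(M^{-1}(M-a^2I)\right)\le\frac{4k}{a^2}.
\]

Third, the derivative of $\Delta$ in a direction $z$ is $2\tr(\Lambda^{-1}J\dot J^T)$, where $\dot J$ has rows $(B_jz)^T$. By (\ref{B}), $\|\dot J\|_F\le|z|$. If $\lambda_i$ are the eigenvalues of $JJ^T$, then
\[
\|\Lambda^{-1}J\|_F^2=\sum_i\frac{\lambda_i}{(\lambda_i+a^2)^2}\le\frac k{4a^2}.
\]
Hence $\Delta$ is $(\sqrt k/a)$-Lipschitz. With probability at least $5/9$, we have $\|E(Z)\|_F\le3\sqrt k/a\le1/2$, and then $|\Delta(Z)|\le2\sqrt k\|E(Z)\|_F\le6k/a$. This bounds the median of $|\Delta(Z)|$, so (F3) gives $\|\Delta(Z)\|_\psi\le Ck/a$.

Applying (F2) to the first two terms, we conclude that
\[
\|\Xi(Z)\|_\psi\le C\left(r\sqrt k+ck^{3/2}/a+k/a\right)\le C/R .
\]
By (\ref{dom}), $\pi_\beta(e^{R\Xi/C})\le2L$. Jensen's inequality and (\ref{logL}) give $\pi_\beta(e^{4\Xi})\le(2L)^{4C/R}=1+o(1)$. As $k\eta\le1/c$, this proves (\ref{Hbar}).

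\medskip\noindent\textit{Step 4: Mixing.}
Fix $\tau\in[0,\beta]$ and write $\pi=\pi_\tau$ and $K=K_\tau$. We show that
\begin{equation}\label{mix}
\pi\left(|K^{m_*}F-\pi(F)|\right)\le\epsilon:=e^{-R/2}\qquad\text{for all }0\le F\le1 .
\end{equation}
The measure $\pi$ need not be log-concave in $(x,s)$. We therefore treat separately its conditional laws $\pi(ds|x)$ and its $x$-marginal $\bar\pi$. Let $\bar F(x)=\pi(F|x)$.

Both parts use the same observation. Proposals made with step size $h$ from two points at distance at most $h/2$ are within $1/4$ in total variation. If the rejection probability is at most $1/10$ at both points, the two transition laws are then within $1/2$.

\smallskip
\textit{(a) The conditional laws.} On the orthant, the logarithm of the PDF of $\pi(ds|x)$ is concave and has Lipschitz constant at most $\sqrt k+\beta/a\le2c^2k^{5/2}$. Since $\E|\tilde s-s|\le h_2\sqrt k$, the move $K^{(2)}$ rejects with probability at most $1/10$ at every state.

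The spread of $\pi(ds|x)$ is at most $2\sigma(x)$, where $\sigma(x)=\pi(\one\cdot s\,|\,x)$. By Jensen's inequality and (\ref{dom}), $\bar\pi(e^{\sigma/2})\le2^kL$. Hence $\bar\pi(\sigma>4R)\le Le^{-R}$. For each $x$ with $\sigma(x)\le4R$, we apply Lemma~\ref{overlap} with $\Omega$ equal to the whole orthant. Integrating over $x$ gives
\begin{equation}\label{sblock}
\pi(|F-\bar F|)\le C(R/h_2)\,\cD_{K^{(2)}}(F)+Le^{-R}.
\end{equation}

\smallskip
\textit{(b) The marginal.} After the substitution $y=U(x)+s$, the PDF of $\bar\pi$ is proportional to
\[
\phi(x)e^{\one\cdot U(x)}\int\ind_{(U(x)\le y)}\,e^{-\one\cdot y-\tau\|y-\eta\one\|}\,dy .
\]
The factor in front is log-concave because $\sum_jB_j\preceq I$, and the integral is log-concave by (F1). So $\bar\pi$ is log-concave. If $G$ is $1$-Lipschitz and $G(Z)$ has median zero, then (F3) and (\ref{dom}) give $\bar\pi(e^{G^2/4})\le CL$. By Jensen's inequality and (\ref{logL}), the spread of $\bar\pi$ is at most $C\sqrt R$.

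Let $\bar K$ be the kernel on $\R^N$ that draws $s$ from $\pi(ds|x)$ and then updates $x$ by $K^{(1)}$. It is reversible for $\bar\pi$ and is used only in this proof. Its rejection probability at $x$ is at most $\beta\omega(x)$, where
\[
\omega(x)^2=\E_\xi\left\|U(\varrho x+h_1\xi)-U(x)\right\|^2,\qquad\varrho=\sqrt{1-h_1^2}.
\]
The vector $U(\varrho Z+h_1\xi)-U(Z)$ is centered, with covariance
\[
\left(h_1^2\tr(B_iB_j)+2(1-\varrho)\,b_i\cdot b_j\right)_{i,j}\preceq2h_1^2M .
\]
So $\E\,\omega(Z)^2\le2kh_1^2$. The function $\omega$ is the norm of a polynomial of degree at most two in $x$, with values in the Hilbert space of square-integrable $\R^k$-valued functions of $\xi$. By (F2), $\|\omega(Z)\|_\psi\le C/(c\beta R)$. For large $c$, the set $\Omega=\{\beta\omega\le1/10\}$ thus satisfies $\bar\pi(\Omega^c)\le2Le^{-R}$, and Lemma~\ref{overlap} gives
\begin{equation}\label{xblock}
\bar\pi(|\bar F-\pi(F)|)\le C(\sqrt R/h_1)\left(\cD_{\bar K}(\bar F)+Le^{-R}\right).
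\end{equation}

\smallskip
\textit{(c) The joint law.} Since $K^{(1)}$ preserves $\pi$,
\[
\cD_{\bar K}(\bar F)=\cD_{K^{(1)}}(\bar F)\le\cD_{K^{(1)}}(F)+2\pi(|F-\bar F|).
\]
We combine this with (\ref{sblock}), (\ref{xblock}), and $4\cD_K=\cD_{K^{(1)}}+\cD_{K^{(2)}}$ to get
\[
\pi(|F-\pi(F)|)\le\Theta\left(\cD_K(F)+Le^{-R}\right),\qquad\Theta=\frac{CR^{3/2}}{h_1h_2}.
\]
For $F=\ind_A$ with $\pi(A)\le1/2$, the left side is at least $\pi(A)$, and $\cD_K(F)=2\int_AK(w,A^c)\pi(dw)$. So the hypothesis of (F5) holds with $\rho=\Theta Le^{-R}$ and $\varphi=1/(2\Theta)$. Note that $\log\Theta\le C\ell\log c=o(1)R$, so $\rho<1/2$. Also, $m_*\ge8\Theta^2R$ for large $c$.

Now let $0\le F\le1$ with $\pi(F)>0$, and apply (F5) to $\pi'=F\pi/\pi(F)$ with $\lambda=1/\pi(F)$. By reversibility, $\pi'K^{m_*}$ has density $K^{m_*}F/\pi(F)$ with respect to $\pi$. Hence the left side of (\ref{mix}) is at most $2(\Theta L+1)e^{-R}\le\epsilon$.

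\medskip\noindent\textit{Step 5: The second moment.}
By (\ref{mean}) and (\ref{norm}), $\E[W_nH(w_n)]\ge(1-o(1))/L$. Therefore
\begin{equation}\label{ratio}
\E[T^2]/P^2\le(1+o(1))\,L^2\,\E\left[W_n^2\bar H(w_n)^2\right].
\end{equation}
Since $W_n\le1$, (\ref{ais}) and (\ref{Hbar}) bound the last expectation by $(1+o(1))/L$ for every $m$. Thus $\E[T^2]\le2LP^2$ for large $c$. Once $c$ is fixed, (iii) follows from (\ref{norm}) and $\beta\le c^4k^6$.

Now let $m=m_*$ and $e_i=\E[W_i^2]$. Since $W_i^2\le W_i$, (\ref{ais}) shows that the measure $A\mapsto\E[W_i^2\ind_A(w_{i-1})]$ has a density $F_i$ with respect to $\nu_i$, with $0\le F_i\le1$ and $\nu_i(F_i)=e_i$. By the Markov property and reversibility,
\begin{equation}\label{rec}
\E[W_i^2G(w_i)]=\nu_i\big(G\,K_{i\beta/n}^{m}F_i\big)\qquad\text{for all }G\ge0 .
\end{equation}
Taking $G=g^2\le1$ and using (\ref{mix}), we get $e_{i+1}\le e_i\,\zeta_{i+2}/\zeta_i+\epsilon$. Also $e_1=\zeta_2/\zeta_0$. Each ratio is at most $1$ and their product telescopes, so
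\[
e_n\le\frac{\zeta_n\zeta_{n+1}}{\zeta_0\zeta_1}+n\epsilon\le e^{2/c}L^{-2}+n\epsilon .
\]
Here we used $\zeta_0=1$, $\zeta_{n+1}\le\zeta_n=1/L$, and $\zeta_1\ge e^{-\beta\nu(D)/n}\ge e^{-2/c}$.

Next take $i=n$ and $G=\bar H^2$ in (\ref{rec}). The function $K_\beta^mF_n-e_n$ is bounded by $1$ in absolute value, so by (\ref{mix}) its $L^2(\pi_\beta)$ norm is at most $\sqrt\epsilon$. The Cauchy--Schwarz inequality gives
\[
\E\left[W_n^2\bar H(w_n)^2\right]\le e_n\,\pi_\beta(\bar H^2)+\sqrt{\epsilon\,\pi_\beta(\bar H^4)} .
\]
Inserting this and (\ref{Hbar}) into (\ref{ratio}), we obtain
\[
\E[T^2]/P^2\le(1+o(1))\left(e^{2/c}+L^2ne^{-R/2}+L^2e^{-R/4}\right)=1+o(1),
\]
because $\log L$ and $\log n$ are $o(1)R$. We fix $c$ so large that this is at most $2$. Then $n\le Ck^{11/2}\ell$ and $m_*\le Ck^{23}\ell^8$, so $nm_*\le Ck^{29}$. This proves (ii).
\end{proof}

\begin{remark}
In exact arithmetic, a Metropolis step costs $O(kN^2+k^2)$ operations. The final weight costs $O(kN^2+k^2N+k^3)$, apart from one $N\times N$ determinant. That determinant can be avoided with a Poisson estimator \cite{BPRF}, as follows.

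When $H\ne0$, the matrix $B=B_\theta$ has $\|B\|_F\le\|\theta\|_*\le1/2$. Assume that $B\neq0$. For $p\ge0$, let
\[
G_p=B^{2p}\left(\frac I{2p+2}-\frac B{2p+3}\right),\qquad\text{so that }0\preceq G_p\preceq4^{-p}I .
\]
The series of the logarithm gives $\det(I+B)=e^{\tr B-\chi}$ with $\chi=\sum_p\tr(BG_pB)$. Draw $p$ with probability $2^{-p-1}$ and, independently, a column $y$ of $B$ with probability $|y|^2/\|B\|_F^2$. Then $\hat\chi=2^{p+1}\|B\|_F^2\,y^TG_py/|y|^2$ lies in $[0,1]$ and has mean $\chi$. The product of a Poisson$(1)$ number of independent copies of $1-\hat\chi$ lies in $[0,1]$ and has mean $e^{-\chi}$.

Using this product in place of $e^{-\chi}$ preserves both $\E[T]$ and the bound $H\le\bar H$, so Proposition~\ref{main} still holds. The expected cost of a whole run is then $k^{O(1)}N^2$.
\end{remark}

\subsection{Complex Valued Case}
Let $X$ be a complex Gaussian vector, not necessarily circularly symmetric, and let $\Sigma_1,\dots,\Sigma_k$ be Hermitian positive semi-definite. Each $X^*\Sigma_jX$ is a real positive semi-definite form in the Gaussian vector $(\operatorname{Re}X,\operatorname{Im}X)\in\R^{2N}$. Since its bounds do not involve the dimension, Proposition~\ref{main} applies to $\PP(X^*\Sigma_jX\le\gamma_j,\ j=1,\dots,k)$ with the same constants.

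\section{Examples}\label{s5}
Both examples are analytical. The first shows that no choice of a Gaussian biased PDF can match Proposition~\ref{main}. The second comes from wireless communications.

\subsection{Example 1: A Product of Balls}
\subsubsection{Problem Setup}
Let $N=kd$, and split a standard Gaussian vector into blocks $Z^{(1)},\dots,Z^{(k)}\in\R^d$. Let $P$ be the probability of the set $A=\{z:|z^{(j)}|^2\le1\text{ for all }j\}$. Ordinary IS with a biased PDF $f^*$ has second moment $\int_A\phi^2/f^*$.

\subsubsection{Results and Discussions}
\begin{proposition}
Every Gaussian PDF $f^*$ on $\R^N$ satisfies $\int_A\phi^2/f^*\ge\left(\frac{N}{16k}\right)^{k/2}P^2$.
\end{proposition}
\begin{proof}
For each $z$, $1/f^*(z)$ is a convex function of the natural parameters of $f^*$, so the integral is convex in them too. It is also invariant under orthogonal maps of each block. Averaging the natural parameters over these maps cannot increase it. We may therefore assume that, under $f^*$, the blocks are independent, centered, and isotropic. The integral then factorizes, and it suffices to treat $k=1$.

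Let $A'=\{z:e^{-2/d}\le|z|^2\le1\}$. This shell holds a fraction $1-e^{-1}$ of the volume of the unit ball, so $\PP(Z\in A')\ge e^{-1/2}(1-e^{-1})P$. Under $f^*$, the PDF of $\log|z|^2$ has maximum $(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)$, which is at most $\sqrt{d/(4\pi)}$ by Stirling's inequality. Hence $\int_{A'}f^*\le(\pi d)^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\int_A\frac{\phi^2}{f^*}\ge\frac{\PP(Z\in A')^2}{\int_{A'}f^*}\ge e^{-1}(1-e^{-1})^2\sqrt{\pi d}\,P^2\ge\frac{\sqrt d}4P^2 .\qedhere
\]
\end{proof}
This covers the shifting and scaling of \cite{BAT} and every exponential twisting of quadratic forms. Their relative variance is unbounded in $N$ already for $k=1$, and it is exponential in $k$ for any fixed $d>16$. The estimator (\ref{T}) with $m=m_*$ has relative variance at most $1$ in both regimes.

\subsection{Example 2: Antenna Selection with MRC Over Correlated Rician Fading}
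\subsubsection{Problem Setup}
A transmitter selects the best of $k$ antennas, and the receiver combines $d$ branches by MRC. Let $g_j\in\mathbb C^d$ be the channel vector of antenna $j$. We allow $(g_1,\dots,g_k)$ to be complex Gaussian with any mean and any covariance. The outage probability at a normalized threshold $\gamma_0$ is
\[
P_{out}=\PP\left(g_j^*g_j\le\gamma_0,\ j=1,\dots,k\right).
\]
The case $k=1$ is the Rician example of \cite{BAT}. The case $d=1$ is selection combining, which belongs to the model of \cite{GBA}.

\subsubsection{Results and Discussions}
Whenever $P_{out}>0$, Proposition~\ref{main} shows that $8000$ runs give a $5\%$ relative error with probability at least $95\%$. The number of steps in a run depends only on $k$. In particular, the guarantee is unaffected by a large receive array, a strong line-of-sight component, or a singular correlation matrix.

\section{Conclusion}
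We constructed an unbiased estimator of the joint left tail of $k$ positive Gaussian quadratic forms, real or complex, central or non-central. Its relative variance is at most $1$ at all thresholds, and the number of steps in a run is bounded by a polynomial in $k$ alone. This extends the bounded relative error theorem of \cite{BAT} from one form to any number of forms and removes its dependence on the dimension. The polynomial has a high degree, we have not computed the absolute constant $c$, and the one-time minimization in Remark~\ref{setup} has a cost that depends on the data. Finding parameters suited to practical use is left open.

\end{document}
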